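# The Goemans–Williamson ratio for maximum cut with limited unbalance on regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the maximum cut problem with limited unbalance, the sizes of the two shores may differ by at most $\eta n$, where $n$ is the number of vertices. We ask whether, on regular graphs, the semidefinite relaxation of this problem attains the Goemans–Williamson ratio $\alpha=0.87856\ldots$. The answer depends on $\eta$. For $\eta\ge 3/10$ it does, and we obtain a polynomial time randomized $(\alpha-\epsilon)$-approximation algorithm for weighted regular graphs, which is best possible under the Unique Games Conjecture. For all sufficiently small $\eta$ it does not, even on simple unweighted regular graphs. The gap persists for nearly uncorrelated solutions that satisfy the triangle inequalities on the edges. Hence the barrier for Max Bisection found by Brakensiek, Huang, Potechin and Zwick extends to regular graphs, with a non-explicit constant. No proof is computer-assisted.

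*Keywords:* Limited unbalance cut; Max Bisection; Regular graph; Semidefinite programming; Integrality gap

## 1. Introduction

Let $G$ be a graph with $n$ vertices and nonnegative edge weights, and let $B=\eta n$. The problem MaxCUT-LU of Galbiati and Maffioli [9] asks for a heaviest cut whose shores differ in size by at most $B$. It lies between Max Bisection and Max Cut. For the latter, Goemans and Williamson [10] achieve the ratio $\alpha=0.87856\ldots$, which is optimal under the Unique Games Conjecture [11,13]. A recent preprint [15] announces the same hardness without the conjecture.

The ratios in [9] start from the 0.699 of Ye [17] and approach $\alpha$ only as $\eta\to1$. Later, building on Raghavendra and Tan [16], Austrin, Benabbas and Georgiou [2] reached 0.8776 for Max Bisection. This ratio carries over to MaxCUT-LU by adding $B$ isolated vertices. Brakensiek, Huang, Potechin and Zwick [4] then showed, with computer assistance, that rounding the kind of solution used in [2] cannot give more than 0.87853.

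The instances of [4] are far from regular: the classes that carry almost all the vertices carry only about a third of the total degree. The loss in the rebalancing step of [9] is also worst on an irregular graph, the star. This suggests asking what the unbalance limit costs when all degrees are equal. Is some fixed $\eta<1$ then enough to reach $\alpha$? And is any unbalance needed at all?

We answer yes to both questions, the second for the semidefinite relaxation. Our main results are Theorems 7 and 11. Theorem 11 gives the ratio $\alpha-\epsilon$ on regular graphs for every $\eta\ge3/10$. The best earlier guarantee that we know of in this range is $\max\{0.8776,\ \alpha(1+\eta)/2\}$. Theorem 7, which takes most of the work, gives a constant $\eta_0>0$ and simple regular graphs on which the integrality ratio is at most $\alpha-\eta_0$ for all $\eta\le\eta_0$. Its vector solutions have the same three structural properties as those of [4, Theorem 1.1]. It is a statement about the relaxation and is not a hardness result.

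Max Bisection on regular graphs was studied by Feige, Karpinski and Langberg [7], who obtained 0.795 by rebalancing a large cut. Section 4 combines their idea with the rotation technique of [17,18]. Section 3 uses the Gaussian framework for integrality gaps of [8,1,4]. A rough expansion in small biases, for the problem with negated variables, appears in [4, Appendix B]. Lemma 5 is a variant of the stability theorems of [12,6], proved by a second variation argument in the spirit of [5]. The new ingredient is a perturbation that makes rebalancing costly although vertices are weighted by their degrees.

Section 2 fixes the notation. Sections 3 and 4 treat small and large unbalance, and Section 5 collects the results in Table 1.

## 2. The formulation

A weighted graph is *regular* if all its weighted degrees are equal. We assume throughout that $B$ is an integer with the parity of $n$. The optimum of MaxCUT-LU and its relaxation in [9] are

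$$w^*(B)=\max\Big\{\sum_{ij\in E}w_{ij}\frac{1-x_ix_j}{2}:\ \Big|\sum_i x_i\Big|\le B,\ x_i\in\{-1,1\}\Big\},\tag{1}$$

$$w^{SDP}(B)=\max\Big\{\sum_{ij\in E}w_{ij}\frac{1-v_i\cdot v_j}{2}:\ \Big|\sum_i v_i\Big|\le B,\ v_i\text{ unit vectors}\Big\}.\tag{2}$$

Without the constraint involving $B$ these optima are denoted by $w^M$ and $w^{GW}$. Moving the least useful vertices of the larger shore, as in [9], shows that for even $n$

$$w^*(B)\le(1+\eta)\,w^*(0).\tag{3}$$

The analysis in [2] uses a further unit vector $v_0$. Write $v_i=\mu_iv_0+\sqrt{1-\mu_i^2}\,z_i$, with $z_i$ a unit vector orthogonal to $v_0$. A solution satisfies the *triangle inequalities on the edges* if $|\mu_i\pm\mu_j|\le1\pm v_i\cdot v_j$ for all $ij\in E$. It is *$\epsilon$-uncorrelated* if $n^{-2}\sum_{i,j}|z_i\cdot z_j|\le\epsilon$.

The constant $\alpha$ is the minimum of $2\arccos(x)/(\pi(1-x))$ on $[-1,1)$, attained at $\rho=-0.689\ldots$. We put

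$$r=-\rho,\qquad \chi=\sqrt{1-\rho^2},\qquad c^*=\frac{\arccos\rho}{\pi}=\alpha\,\frac{1-\rho}2 .$$

Let $\gamma$ be the standard Gaussian measure, with inner product $\langle\cdot,\cdot\rangle$. Let $\varphi$ and $\Phi$ be its one-dimensional density and distribution function, and let $H_k$ be the monic Hermite polynomials. The letter $Z$ denotes a standard Gaussian vector. For $|t|<1$ the operator $T_tf(p)=E f(tp+\sqrt{1-t^2}Z)$ multiplies Hermite components of degree $k$ by $t^k$, and so is compact. We use three known facts.

* **Borell's theorem** [3]. For $0<t<1$, among functions $f,g$ with values in $[-1,1]$ and prescribed means, $\langle f,T_tg\rangle$ is maximized by two functions of the form $\operatorname{sgn}(p_1-\text{const})$. Replacing $g(p)$ by $-g(-p)$ shows that such a pair is a minimizer when $-1<t<0$. For $t>0$, nonconstant $\pm1$-valued maximizers are sign functions of parallel half-spaces [12].
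* **Hypercontractivity** [14]. For $0<t<1$ we have $\langle f,T_tf\rangle\le\|f\|_{1+t}^2$.
* **Mehler's formula.** The density of $N(m,1-t^2)$ with respect to $N(0,1)$ is $\sum_j t^jH_j(m/t)H_j(z)/j!$.

## 3. The gap for small unbalance

In the usual Gaussian instance for Max Cut, every hyperplane through the origin gives a bisection of value $c^*$. We skew one coordinate, so that most hyperplane cuts become slightly unbalanced. The skew is chosen so that a vertex on the hyperplane has a majority of its neighbours in the smaller shore, by essentially the same margin wherever it lies. Every way of restoring the balance then loses weight. A second, smaller perturbation lowers the value of the few hyperplanes that remain balanced.

Let $e=(1,0)$, $e'=(\rho,\chi)$ and $e_+=(e+e')/|e+e'|$. For $z\in\mathbb R^2$ let $I(z)$ be 1 if $z\cdot e$ and $z\cdot e'$ have opposite signs, and 0 otherwise. Put $\beta_k=E[H_k(e_+\cdot Z)I(Z)]$ and

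$$c_1=\frac{3\rho}{1+\rho},\qquad c_2=\frac{(1-\rho)(1+2\rho)}{(1+\rho)\chi}.$$

Since $\rho<-1/2$, we have $c_2<0$. This sign is what produces the gap.

The polynomial $H_6(g)-9H_2(g)=g^2(g^2-3)(g^2-12)-6$ is negative near the three zeros of $H_3(g)=g(g^2-3)$. Away from these zeros, $H_3(g)^2$ is at least a constant times $(1+|g|)^6$. We can therefore fix $\lambda,\lambda'>0$ such that

$$\lambda\big(H_6(g)-9H_2(g)\big)+\frac{2c_2}{\pi}H_3(g)^2\le-\lambda'(1+|g|)^6\qquad\text{for all }g\in\mathbb R.\tag{4}$$

The construction has one parameter $\sigma>0$, and asymptotic notation refers to $\sigma\to0$. We set $L=\log(1/\sigma)$ and $\kappa=\sigma^4$. A quantity is *negligible* if it is $O(\sigma^m)$ for every $m$. Gaussian integrals of polynomials outside a ball of radius $L$ are negligible.

**Construction 1.**

1. For $Y=(Y_1,Y_2)$ let
$$P(Y)=H_3(Y_1)+c_1Y_1H_2(Y_2)+c_2H_3(Y_2),\qquad Q(Y)=\frac{H_6(e_+\cdot Y)}{\beta_6}-9\sigma^4\,\frac{H_2(e_+\cdot Y)}{\beta_2}.$$
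2. Give $Y$ the measure $(1+\kappa P+\lambda\kappa^2Q)\,d\gamma$ on the disc $|Y|\le L^2$.
3. Given $Y$, let $W\in\mathbb R^2$ be a centred Gaussian vector with covariance $\mathrm{Id}-\sigma^2YY^T$.
4. Output the edge with ends $p=(Y\cdot e,\,W\cdot e)$ and $p'=(Y\cdot e',\,W\cdot e')$.

Call $M$ the resulting measure on pairs $(p,p')$. Let $\Gamma$ be the measure obtained when $Y$ and $W$ are independent standard Gaussian vectors, so that $\int f(p)g(p')\,d\Gamma=\langle f,T_\rho g\rangle$. The density of $M$ with respect to $\Gamma$ is

$$D=\mathbf 1_{|Y|\le L^2}\,\frac{1+\kappa P+\lambda\kappa^2Q}{\sqrt{1-\sigma^2|Y|^2}}\exp\Big(-\frac{\sigma^2(Y\cdot W)^2}{2(1-\sigma^2|Y|^2)}\Big).\tag{5}$$

**Lemma 2.** *The numbers $\beta_2,\beta_6$ are nonzero. For small $\sigma$ the measure $M$ is symmetric in $p,p'$, and $0\le D\le2$. On the set $|p|,|p'|\le2L$, both $D-1$ and its gradient are $O(\sigma^{3/2})$.*

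**Proof.** The number $\beta_k$ is the $k$-th derivative at 0 of $t\mapsto E\,I(Z+te_+)$. With $s=t\,e_+\cdot e$, the first derivative is a nonzero multiple of

$$\varphi(s)\Big(2\Phi\big(s\sqrt{(1-\rho)/(1+\rho)}\big)-1\Big).$$

The even series of the first factor and the odd series of the second have strictly alternating coefficients. Hence no odd coefficient of the product vanishes.

For the symmetry, we check that the reflection exchanging $e$ and $e'$ preserves $P$ and $Q$. It fixes $e_+$, so it preserves $Q$. Next, $P=\exp(-\nabla^2/2)C$ for the cubic form $C=Y_1^3+c_1Y_1Y_2^2+c_2Y_2^3$, and the Laplacian $\nabla^2$ commutes with reflections. The values of $c_1,c_2$ give $\nabla C(e)=3e$ and $\nabla C(e')=3e'$. A binary cubic form is determined by its gradients at two independent vectors, so $C$ is preserved.

The bounds follow from (5), since $|Y|,|W|=O(L)$ when $|p|,|p'|\le2L$. ■

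For $a\in[-1,1]$ write $\bar a=\sqrt{1-a^2}$ and $\omega=|a|+\sigma$. Note that $\sigma^kH_k(a/\sigma)$ is a homogeneous polynomial of degree $k$ in $(a,\sigma)$.

**Lemma 3.** *Fix $k\ge1$, a unit vector $v\in\mathbb R^d$, and a bounded measurable function $\Psi$ on $\mathbb R^d$ with $\Psi(tz)=\Psi(z)$ for $t>0$. Let $L\le R\le1/(2\sigma)$. Let $Y$ be standard Gaussian and, given $Y$ with $|Y|\le R$, let $W$ have law $N(0,\mathrm{Id}-\sigma^2YY^T)$. Then, uniformly in $a$ and $R$,*

$$E\big[\mathbf 1_{|Y|\le R}\,H_k(v\cdot Y)\,\Psi(aY+\bar aW)\big]=\beta\,\sigma^kH_k(a/\sigma)+o(\omega^k),\qquad \beta=E[H_k(v\cdot Z)\Psi(Z)].$$

**Proof.** It suffices to consider sequences $\sigma\to0$ along which $a$ converges.

Suppose that the limit is not 0. The density of $(Y,W)$ with respect to the standard Gaussian measure is bounded and tends to 1 pointwise. So the left side is $E[H_k(v\cdot Y)\Psi(aY+\bar aZ)]+o(1)=\beta a^k+o(1)$, as required.

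Suppose that $a\to0$, and put $s=a/\bar a$. Given $Y$, the vector $sY+W$ has law $N(s|Y|,1-\sigma^2|Y|^2)$ in the direction of $Y$, and is standard in the other directions. The derivatives in $(m,t)$ of the density of $N(m,1-t^2)$ have bounded $L^1$ norms for $m\in\mathbb R$ and $|t|\le1/2$. Taylor's theorem and Mehler's formula therefore give

$$E[\Psi(sY+W)\mid Y]=\sum_{j\le k}\frac{\sigma^jH_j(s/\sigma)}{j!}\,A_j(Y)+O\big(\omega^{k+1}|Y|^{k+1}\big).$$

Here $A_j(Y)$ is the $j$-th derivative at 0 of $t\mapsto E\Psi(Z+tY)$, a homogeneous polynomial of degree $j$ in $Y$. Multiply by $H_k(v\cdot Y)$ and integrate. Up to negligible errors, the terms with $j<k$ vanish and $E[H_k(v\cdot Y)A_k(Y)]=k!A_k(v)=k!\beta$. Since $s=a(1+o(1))$, the lemma follows. ■

For $f:\mathbb R^2\to[-1,1]$ we define the excess of its cut over $c^*$ as

$$\Delta(f)=\int\Big(\frac{1-f(p)f(p')}2-c^*\Big)\,dM .$$

We first study half-planes. For $p=(y,w)$ let $\ell(p)=ay+\bar aw$ and $h=\operatorname{sgn}\ell$. The signed weight of the neighbours of $p$ is $F(p)=E_\Gamma[D\,h(p')\mid p]$. Put $J=-\sqrt{2/\pi}\;\sigma^3H_3(a/\sigma)$, so that $J=O(\omega^3)$.

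**Lemma 4.** *Uniformly in $a$, and in (8) also uniformly in $|p|\le L$,*

$$\int h(p)\,dM=\kappa J+o(\kappa\omega^3),\tag{6}$$

$$\Delta(h)=\lambda\kappa^2\sigma^6\,(H_6-9H_2)(a/\sigma)+o(\kappa^2\omega^6),\tag{7}$$

$$F(p)=T_\rho h(p)+c_2\kappa J+o(\kappa\omega^3)+O(\sigma|\ell(p)|).\tag{8}$$

**Proof.** Under $(Y,W)\mapsto(-Y,-W)$ the functions $h$ and $P$ are odd and $Q$ is even. So only $\kappa P$ contributes to (6). The conditional mean of $h(p)$ given $Y$ depends only on $Y_1$. With negligible error we may replace the disc by the strip $|Y_1|\le L$, and then the terms of $P$ containing $Y_2$ integrate to zero. Now apply Lemma 3 with $d=1$, using $E[H_3(Z)\operatorname{sgn}Z]=-\sqrt{2/\pi}$.

For (7), the integrand of $\Delta(h)$ is $I(aY+\bar aW)-c^*$. The term 1 in step 2 contributes zero, because it gives $aY+\bar aW$ a rotation invariant law. The term $\kappa P$ contributes zero by parity. Lemma 3 with $d=2$ and $k=6,2$ evaluates the remaining term.

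We prove (8) first when $\ell(p)=0$. Then $T_\rho h(p)=0$. We have $p=(Y_1,W_1)$ and $p'=\rho p+\chi\xi$ with $\xi=(Y_2,W_2)$, so $h(p')=h(\xi)$. Under $\xi\mapsto-\xi$, both $|Y|$ and $Y\cdot W$ are unchanged. Hence the terms $1$, $H_3(Y_1)$ and $Y_1H_2(Y_2)$ contribute nothing to $F(p)$. The term $\lambda\kappa^2Q$ contributes $O(\kappa^2L^{12})=o(\kappa\omega^3)$. Only $c_2\kappa H_3(Y_2)$ remains.

Given $Y$, the variable $W_1$ has law $N(0,1-\sigma^2Y_1^2)$. Its density with respect to $\gamma$ is $1+o(1)$ at our point and does not depend on $Y_2$. Given also $W_1$, the variable $W_2$ has law

$$N\big(-\tilde\sigma^2Y_1W_1Y_2,\ 1-\tilde\sigma^2Y_2^2\big),\qquad \tilde\sigma^2=\frac{\sigma^2}{1-\sigma^2Y_1^2}.$$

With $\tilde a=a-\bar a\tilde\sigma^2Y_1W_1=a+O(\sigma^2L^2)$, the remaining contribution is therefore

$$(1+o(1))\,c_2\kappa\,E\Big[\mathbf 1_{Y_2^2\le L^4-Y_1^2}\,H_3(Y_2)\operatorname{sgn}\Big(\tilde aY_2+\bar a\sqrt{1-\tilde\sigma^2Y_2^2}\,Z\Big)\Big].$$

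Scale $(\tilde a,\bar a)$ to unit length and apply Lemma 3. The parameters differ from $(a,\sigma)$ by $o(\omega)$, so the result is $c_2\kappa J+o(\kappa\omega^3)$.

For general $p$, let $k(p,p')$ be the density of $N(\rho p,\chi^2\mathrm{Id})$. Up to a negligible error, for $|p|\le L$,

$$F(p)-T_\rho h(p)=\int_{|p'|\le2L}(D-1)\,h(p')\,k(p,p')\,dp'.$$

In this range $|\nabla_pk|=O(L)\,k$. By Lemma 2, the gradient of the integral in $p$ is $O(\sigma)$. Comparing $p$ with its orthogonal projection on the line $\ell=0$ gives (8). ■

The next lemma concerns only the unperturbed measure $\Gamma$.

**Lemma 5.** *Consider a sequence of functions $f:\mathbb R^2\to[-1,1]$ with $(1-\langle f,T_\rho f\rangle)/2\ge c^*-o(1)$. Eventually the vector $\int pf(p)\,d\gamma$ is nonzero. Let $\ell$ be the coordinate in its direction, let $h=\operatorname{sgn}\ell$, and write $f=h(1-2u)$ with $0\le u\le1$. Put*

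$$K=-h\,T_\rho h=2\Phi(r|\ell|/\chi)-1,\qquad N=\int uK\,d\gamma .$$

*Then, eventually along the sequence,*

$$\Big(\int u\,d\gamma\Big)^2=O(N),\qquad \langle u,T_\rho u\rangle=O(N),\qquad\langle hu,T_\rho(hu)\rangle\ge-N/2.$$

**Proof.** Let $f_\infty$ be a weak limit of a subsequence, with odd part $f_o$ and even part $f_e$. By compactness of $T_\rho$,

$$\langle f_o,T_rf_o\rangle-\langle f_e,T_rf_e\rangle\ge2c^*-1 .$$

By Borell's theorem the first term is at most $2c^*-1$. So $f_e=0$, and $f_\infty$ maximizes a strictly convex function over the odd functions with values in $[-1,1]$. It is therefore $\pm1$-valued, and hence is the sign function of a half-plane through the origin. Weak convergence to a $\pm1$-valued function implies convergence in $L^1$, and the first moments converge too. Thus $\int u\,d\gamma\to0$ and $N\to0$.

Let $t$ be the coordinate orthogonal to $\ell$, and fix a small $\epsilon>0$. Split $u=u_1+u_2$, where $u_1$ is the restriction of $u$ to the strip $|\ell|\le\epsilon$. Let $U_+(t)$ and $U_-(t)$ be the integrals of $u_1\varphi(\ell)\,d\ell$ over $\ell>0$ and over $\ell<0$.

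Since $0\le u_1\varphi\le\varphi(0)$, the integral of $|\ell|u_1\varphi$ over either half-line is at least $U_\pm^2/(2\varphi(0))$. On the strip, $K\ge(1-O(\epsilon))\,2\varphi(0)r|\ell|/\chi$. Hence

$$N\ge(1-O(\epsilon))\,\frac r\chi\,\big(\|U_+\|_2^2+\|U_-\|_2^2\big).\tag{9}$$

On the strip, the kernels of the one-dimensional operators $T_{r}$ and $T_\rho$ in the variable $\ell$ equal $(1+O(\epsilon))/\chi$. With $U=U_+-U_-$, it follows from (9) that

$$\langle u_1,T_ru_1\rangle=O(N),\qquad \langle hu_1,T_\rho(hu_1)\rangle=\chi^{-1}\langle U,T_\rho U\rangle+O(\epsilon N).$$

For fixed $\epsilon$ we have $\int u_2\,d\gamma=O(N)$. The choice of $h$ gives $\int t\,hu\,d\gamma=0$. By Hölder's inequality,

$$|\langle U,t\rangle|=\Big|\int t\,hu_2\,d\gamma\Big|=O(N^{3/4}).$$

The Hermite expansion of $U$ now gives $\langle U,T_\rho U\rangle\ge-r^3\|U\|_2^2-o(N)$. Since $U^2\le U_+^2+U_-^2$, inequality (9) yields

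$$\langle hu_1,T_\rho(hu_1)\rangle\ge-\big(r^2+O(\epsilon)+o(1)\big)N .$$

Hypercontractivity gives $\langle u_2,T_ru_2\rangle\le(\int u_2\,d\gamma)^{2/(1+r)}=o(N)$. By Cauchy–Schwarz in the Hermite basis,

$$|\langle hu_i,T_\rho(hu_j)\rangle|\le\langle u_i,T_\rho u_j\rangle\le\langle u_i,T_ru_i\rangle^{1/2}\langle u_j,T_ru_j\rangle^{1/2}.$$

So all terms involving $u_2$ are $o(N)$. As $r^2<0.48$, the third claim holds if $\epsilon$ is small enough. The first two hold because both quantities are at most $\langle u,T_ru\rangle=O(N)$. ■

**Theorem 6.** *For all sufficiently small $\sigma$, every $f:\mathbb R^2\to[-1,1]$ with $\int f(p)\,dM=0$ satisfies $\Delta(f)\le-\sigma^{15}$.*

**Proof.** Suppose that there are counterexamples along a sequence $\sigma\to0$. By Lemma 2, $M-\Gamma$ tends to 0 in total variation, so Lemma 5 applies. Take $h,u,N$ from that lemma. Replacing $f$ by $-f$ if necessary, we may assume that $h$ has the form used in Lemma 4. By the symmetry of $M$,

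$$\Delta(f)-\Delta(h)=2\int huF\,d\gamma-2\int (hu)(p)\,(hu)(p')\,dM.\tag{10}$$

The regions $|p|>L$ and $|p'|>L$ contribute negligible amounts, and elsewhere $D=1+o(1)$. By Lemma 5, the last term of (10), including its factor $-2$, is at most $N+o(N+\kappa^2\omega^6)$.

For the first term we use (8). On $|p|\le L$ we have $\sigma|\ell|=o(K)$, and $\int u\,d\gamma=O(\sqrt N)$. Therefore

$$2\int huF\,d\gamma=-2N+2c_2\kappa J\int hu\,d\gamma+o(N+\kappa^2\omega^6).$$

The balance of $f$ says that $2\int (hu)(p)\,dM=\int h(p)\,dM$. By (6) and Lemma 2,

$$2\int hu\,d\gamma=\kappa J+o(\kappa\omega^3+\sqrt N).$$

Substituting these estimates in (10) gives

$$\Delta(f)\le\Delta(h)+c_2\kappa^2J^2-N+o(N+\kappa^2\omega^6).$$

Finally, (7) and (4) with $g=a/\sigma$ give $\Delta(h)+c_2\kappa^2J^2\le-(\lambda'-o(1))\kappa^2\omega^6$. Hence $\Delta(f)\le-(\lambda'-o(1))\sigma^{14}$, a contradiction. ■

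### 3.1. The passage to a finite graph

**Theorem 7.** *There is a constant $\eta_0>0$ with the following property. For every $\epsilon>0$ there are arbitrarily large simple unweighted regular graphs of even order $n$, with unit vectors $v_0,v_1,\dots,v_n$, such that:*

*(a) $\sum_{i=1}^nv_i=0$, so the vectors are feasible in (2) for every $B$;*

*(b) the triangle inequalities hold on the edges;*

*(c) the solution is $\epsilon$-uncorrelated;*

*(d) for every $B\le\eta_0n$,*
$$w^*(B)\le(\alpha-\eta_0)\sum_{ij\in E}\frac{1-v_i\cdot v_j}2 .$$

**Proof.** Normalize $M$ to a probability measure and put $\delta=\sigma^{15}/2$. The mean of $y=Y_1$ is negligible, because $Y_1$ is orthogonal to $1$, $P$ and $Q$. Fix $\sigma$ so small that Theorem 6 holds, $\sigma L^2\le1/20$, and $|E y|\le\delta/100$. Every balanced $f$ then cuts a fraction at most $c^*-\delta$ of $M$.

*Raising the dimension.* Consider the continuous graph with vertices $(y,X)\in\mathbb R\times\mathbb R^m$ and the following random edge. Draw $(y,y')$ from $M$, and put $\mu=\sigma y$ and $\mu'=\sigma y'$. Then draw standard Gaussian vectors $X,X'$ with coordinatewise correlation

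$$\frac{\rho-\mu\mu'}{\sqrt{(1-\mu^2)(1-\mu'^2)}}\in(-1,0).$$

The pair $(y,\sqrt{1-\mu^2}X_1)$, $(y',\sqrt{1-\mu'^2}X_1')$ has law $M$.

Given a function $f(y,X)$ with values in $[-1,1]$, replace each $f(y,\cdot)$ by the threshold function of $X_1$ with the same mean. By Borell's theorem the cut does not decrease. So functions of mean zero cut at most $c^*-\delta$. A function of mean $b$ cuts at most $c^*-\delta+2|b|$, as one sees by comparing it with $(f-b)/(1+|b|)$.

Assign to $(y,X)$ the vector $v=\mu v_0+\sqrt{1-\mu^2}\,X/|X|$, where $v_0$ is orthogonal to $\mathbb R^m$. Given $\zeta>0$, choose $m\ge\zeta^{-2}$ so large that the ends of an edge satisfy $|v\cdot v'-\rho|\le\zeta$ with probability at least $1-\zeta$. Discard the other edges.

*Discretization.* Partition the range of $y$ and the unit sphere of $\mathbb R^m$ into finitely many cells of diameter at most $\zeta$. Take the cells of the sphere, and their representatives, in antipodal pairs. Each product of cells becomes a vertex $A$, with representatives $y_A,z_A$. The weight $w_{AA'}$ is the measure of the remaining edges between $A$ and $A'$. There are no loops if $\zeta$ is small.

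Change the positive weights by at most $\zeta$ in total to make them rational, keeping the antipodal symmetry. Delete isolated vertices, scale the weights to integers, and let $d_A$ be the degrees. Every function with values in $[-1,1]$ and $\sum d_Af_A=0$ cuts a fraction at most $c^*-\delta+O(\zeta)$ of the weight.

Let $\mu_A$ be $\sigma y_A$ minus its degree-weighted average, and put $v_A=\mu_Av_0+\sqrt{1-\mu_A^2}\,z_A$. By antipodal symmetry, $\sum d_Av_A=0$. On every edge, $|v_A\cdot v_{A'}-\rho|\le\delta/25+O(\zeta)$. Since $|\mu_A|\le0.1$, the triangle inequalities hold there. The degree-weighted average of $|z_A\cdot z_{A'}|$ over all pairs is at most $m^{-1/2}+O(\zeta)=O(\zeta)$.

*Making the graph simple and regular.* Choose a positive integer $S$ for which all the numbers $a_{AA'}=Sw_{AA'}/(d_Ad_{A'})$ are integers, and a prime $q$ larger than all of them. The new vertices are the triples $(A,i,x)$ with $1\le i\le d_A$ and $x\in\mathbb F_q^k\setminus\{0\}$. Join $(A,i,x)$ to $(A',i',x')$ when $x\cdot x'\in\{1,\dots,a_{AA'}\}$.

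Each vertex over $A$ has $Sq^{k-1}w_{AA'}/d_A$ neighbours over $A'$. So the graph is regular, and the number of edges between the two classes is proportional to $w_{AA'}$. Its order is even by antipodal symmetry. Giving the vector $v_A$ to every vertex over $A$ yields (a), (b) and (c) for small $\zeta$.

For $j\ne0$ in $\mathbb F_q$, the matrix $\big(\exp(2\pi\sqrt{-1}\,j\,x\cdot x'/q)\big)_{x,x'}$ has norm $q^{k/2}$. Expand the adjacency condition in these characters. It follows that a cut with averages $f_A$ on the classes cuts a fraction $(1-f_Af_{A'})/2+O(q^{2-k/2})$ of the edges between adjacent classes $A$ and $A'$. A bisection has $\sum d_Af_A=0$. Thus, for small $\zeta$ and large $k$,

$$w^*(0)\le\Big(c^*-\frac\delta2\Big)|E|,\qquad\sum_{ij\in E}\frac{1-v_i\cdot v_j}2\ge\Big(\frac{1-\rho}2-\frac\delta4\Big)|E|.$$

The ratio of the two left sides is at most $\alpha-\delta/4$. By (3), statement (d) holds with $\eta_0=\delta/8$. ■

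## 4. The algorithm for large unbalance

In this section $G$ is regular and its total edge weight is 1. The function *move* leaves a feasible cut unchanged. Otherwise it transfers a uniformly random set of vertices out of the larger shore, leaving exactly $(n+B)/2$ there. Define

$$R_\eta(c)=\min\Big\{cz^2+(1+\eta)(1-z):\ \min\Big(1,\frac{1+\eta}{2-c}\Big)\le z\le1\Big\}.$$

This function is Lipschitz in $c$ and nondecreasing in both $c$ and $\eta$. It equals $c$ when $c\ge1-\eta$. With $q=1-z$, the loss at $z$ is

$$c-\big(cz^2+(1+\eta)(1-z)\big)=q(2c-1-\eta)-cq^2.\tag{11}$$

**Lemma 8.** *Applied to a cut of weight $c$, the function move returns a feasible cut of expected weight at least $R_\eta(c)$.*

**Proof.** Let the shores have sizes $(1\pm b)n/2$, with $b\ge0$. By regularity, the weights inside them are $(1\pm b-c)/2$. In particular $b\le1-c$. If $b\le\eta$, take $z=1$.

Otherwise a fraction $z=(1+\eta)/(1+b)\ge(1+\eta)/(2-c)$ of the larger shore stays in place. A crossing edge remains cut with probability $z$. An edge inside the larger shore becomes cut with probability at least $2z(1-z)$. So the expected weight is at least

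$$cz+z(1-z)(1+b-c)=cz^2+(1+\eta)(1-z).\qquad■$$

We first record when the limit has no effect on the optimum.

**Proposition 9.** *If $\eta\ge1/3$, then $w^*(B)=w^M$ for every regular graph. For each $\eta<1/3$ there are arbitrarily large weighted regular graphs on which $w^*(B)/w^M$ is bounded away from 1 for all $B\le\eta n$.*

**Proof.** Let $\eta\ge1/3$. A value $q>0$ is allowed in (11) only if $c<1-\eta$, and then $2c-1-\eta<0$. So $R_\eta(c)=c$, and Lemma 8 applies to a maximum cut.

For $\eta<1/3$, choose a rational $c$ with $2/3<c<1-\eta$. Take an independent set $A$ of $cn/2$ vertices. Spread weight $c$ evenly between $A$ and its complement, and weight $1-c$ evenly inside the complement. The graph is regular and $w^M\ge c$.

In any cut, one shore contains a fraction $q\le1/2$ of the complement of $A$. The cut weighs at most

$$c(1-q)+2(1-c)q(1-q)+O(1/n)\le c-(3c-2)q+O(1/n).$$

Feasibility forces $q\ge(1-\eta-c)/(2-c)>0$. ■

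The ratio $\alpha$ survives somewhat below $1/3$. The reason is that rebalancing only hurts cuts of weight below $1-\eta$, and for those values a rotated solution does better than $\alpha$.

**Algorithm 10.**

1. Solve the relaxation defining $w^{GW}$, and let $X$ be the Gram matrix of the solution.
2. For each $\theta\in\{1,\ 0.9977\}$:
   * 2.1. Round $\theta X+(1-\theta)\mathrm{Id}$ with $k$ independent random hyperplanes, and keep the heaviest cut.
   * 2.2. Apply *move* to this cut.
3. Return the heavier of the two cuts obtained.

**Theorem 11.** *Let $G$ be a weighted regular graph and let $\eta\ge3/10$. Then*

$$w^*(B)\ge\alpha\,w^{GW}\ge\alpha\,w^{SDP}(B).$$

*For every $\epsilon>0$, Algorithm 10 with $k=O(\epsilon^{-1}\log\epsilon^{-1})$ returns in polynomial time a feasible cut of expected weight at least $(\alpha-\epsilon)w^{GW}$.*

**Proof.** Put $t=\alpha w^{GW}$, and let $c_\theta$ be the expected weight of one hyperplane cut in step 2.1. We show that $R_{0.3}(c_\theta)\ge t$ for one of the two values of $\theta$. By [10], $c_1\ge t$, which settles the case $t\ge0.7$.

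Let $t<0.7$ and $\theta=0.9977$. We claim that

$$\frac{\arccos x}{\pi}\ge0.44756-0.42706\,x\qquad(-1\le x\le\theta).$$

On $[-1,0]$ the left side is convex, and its tangent at $-2/3$ is $0.447574\ldots-(0.427057\ldots)\,x$, which lies above the right side. On $[0,\theta]$ the left side is concave, so it suffices to check $x=\theta$. There it is at least $\sqrt{2(1-\theta)}/\pi>0.02158$, while the right side is below $0.02149$.

An edge is cut with probability $\arccos(\theta X_{ij})/\pi$. Summing the claim over the edges gives

$$c_\theta\ge0.02148+0.85215\,w^{GW}\ge0.0213+0.97\,t=t+0.0003+0.03\,(0.7-t).\tag{12}$$

If $c_\theta\ge0.7$ we are done. Otherwise write $c=c_\theta=0.7-x$. The values of $q$ allowed in (11) satisfy $x\ge1.3q$, and the loss is $q(0.1-2x)-cq^2$. It is nonpositive when $c\le0.65$. When $c\ge0.65$,

$$q(0.1-2x)-cq^2-0.03x\le0.061q-3.25q^2<0.0003 .$$

Since $x\le0.7-t$, inequality (12) covers the loss. So $R_{0.3}(c_\theta)\ge t$.

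Some hyperplane cut has weight at least $c_\theta$. Lemma 8 and the monotonicity of $R$ then give $w^*(B)\ge t$.

For the algorithm, one hyperplane gives weight at least $c_\theta-\epsilon'$ with probability at least $\epsilon'$. So the best of $\lceil\epsilon'^{-1}\log\epsilon'^{-1}\rceil$ hyperplanes does so with probability at least $1-\epsilon'$. Since $R_{0.3}$ is Lipschitz and $w^{GW}\ge1/2$, it suffices to take for $\epsilon'$ a small constant multiple of $\epsilon$. The error in solving the relaxation is absorbed in the same way. ■

Under the Unique Games Conjecture, no ratio $\alpha+\epsilon$ is achievable on weighted regular graphs for any $\eta$. To see this, take a hard Max Cut instance [11,13] with polynomially bounded integer weights and degrees $d_i$. Replace vertex $i$ by $d_i$ copies, and join copies of $i$ and $j$ with weight $w_{ij}/(d_id_j)$. The result is regular, and by multilinearity it has the same maximum cut. Two disjoint copies of it have a maximum cut that is a bisection.

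## 5. Conclusions

On regular graphs the relaxation of MaxCUT-LU behaves differently at the two ends of the range of $\eta$. An unbalance of $3n/10$ is enough for the Goemans–Williamson ratio. Some unbalance linear in $n$ is necessary, even if the solution to be rounded is exactly balanced and nearly uncorrelated. In particular, the properties of the vectors used in [2] do not suffice to reach $\alpha$ for Max Bisection on regular graphs.

**Table 1.** MaxCUT-LU on weighted regular graphs.

| Range of $\eta$ | Worst case of $w^*(B)/w^{SDP}(B)$ | Approximation ratio | $w^*(B)=w^M$ always? |
|---|---|---|---|
| $\eta\le\eta_0$ | at most $\alpha-\eta_0$ | 0.8776 [2] | no |
| $\eta_0<\eta<3/10$ | comparison with $\alpha$ open | 0.8776 [2] | no |
| $3/10\le\eta<1/3$ | at least $\alpha$ | $\alpha-\epsilon$ | no |
| $\eta\ge1/3$ | at least $\alpha$ | $\alpha-\epsilon$ | yes |

We have not located the transition between $\eta_0$ and $3/10$. The constant $\eta_0$ comes from a limiting argument and is not computed. We also do not know whether Theorem 7 can be turned into a hardness result for regular graphs.
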